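\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Limit on Adaptive Optimization Algorithms\\ for Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

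\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) and the Heavy Ball method (HB) train wide two-layer ReLU networks at rates set by the neural tangent kernel. Adaptive algorithms such as Adam and the neuron-wise Newton method are expected to do better, and we determine how much adaptivity can gain. We consider flows in which every neuron has its own preconditioner, chosen with full knowledge of the labels and the trajectory, and we measure time in stable steps. Take any $n$ inputs in $\R^p$ and any centered Gaussian law for the initial error. We show that lazy training with one label-independent preconditioner matches every such flow, up to a prescribed fraction of the initial loss, with a slowdown of $O(p\log n)$. With momentum the slowdown is $O(\sqrt{p\log n})$. The competing flow may have any width and any amount of feature learning. An explicit data set attains both factors.

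When the inputs have a density in fixed dimension and the labels are white noise, even this gain disappears. Every such flow needs order $n^{p/(p-1)}$ steps without momentum and order $n^{p/(2p-2)}$ steps with it, and plain GD and HB achieve these orders. The restriction to single neurons is essential: a preconditioner that couples neurons in pairs needs only a constant number of steps.
\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) \cite{jacot} reduces the training of a wide network to a linear equation for the prediction error. In this lazy regime \cite{chizat}, GD fits the data on the time scale $1/\lambda_0$, where $\lambda_0$ is the smallest eigenvalue of the limiting kernel \cite{du}. Bu, Xu and Chen \cite{bu} carried the analysis over to other algorithms through their limiting differential equations. For width $m$ and $n$ samples, they obtained the time scale $1/\sqrt{\lambda_0}$ for HB, and $n/(m\lambda_0)$ for a Newton method that inverts the Hessian of each neuron separately. They also treated Nesterov's accelerated gradient (NAG), and they anticipated faster convergence from AdaGrad, RMSprop and Adam.

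Later work strengthened the upper bounds. Acceleration is now known in discrete time \cite{wang}, for high-resolution equations \cite{liu} and for deep networks \cite{liao}. Preconditioning has been studied in the lazy regime \cite{karakida,jiang} and, for Adam, on quadratic losses \cite{das}.

Lower bounds are harder, because the spectrum of the initial kernel says nothing once the neurons move or the preconditioner reacts to the labels. The closest results we know concern the unpreconditioned gradient flow. Wojtowytsch and E \cite{we} proved that it is slow on some Lipschitz target at every width, and Zhang et al.\ \cite{zhang} proved that it learns high frequencies slowly. A related line of work bounds a weighted path norm of the networks at which GD is stable \cite{mulayoff,liang}. It concerns generalization rather than training time.

This leaves two questions.
\begin{itemize}
\item How much faster than lazy training can an algorithm be, if it adapts each neuron's update to the labels and moves the neurons freely?
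\item Can a different width, momentum schedule or neuron-wise preconditioner shorten the time scales in \cite{bu}?
\end{itemize}

Any flow can be sped up by changing the unit of time, so both questions need a common clock. We count the steps of a stable discretization. Under this clock, the error moves with a bounded speed in a norm that depends only on the inputs. A lower bound then follows from a direction that correlates with the labels and along which all motion is slow. Combining an energy estimate with a static obstruction in this way follows \cite{we}. Here the norm must account for all preconditioners at once.

We answer the first question for arbitrary inputs and Gaussian labels. The largest possible gain over the best fixed preconditioner is of order $p\log n$, or $\sqrt{p\log n}$ with momentum (Theorems~\ref{thm:main} and~\ref{thm:example}). For the second, we show that plain GD and HB are optimal up to constants on generic low-dimensional data with random labels (Theorem~\ref{thm:generic}). In particular, none of the three time scales above can be improved in general, whatever the width (Corollary~\ref{cor:rates}).

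\section{Preliminaries}

In this section we define the algorithms, their cost, and the lazy dynamics with which we compare them. Let $X\in\R^{n\times p}$ have nonzero rows $x_1,\dots,x_n$, where $n,p\ge2$, and let $y\in\R^n$ be the labels. The network is
\[
f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r^\top x),\qquad \sigma(z)=\max\{z,0\}.
\]
We write $f\in\R^n$ for the predictions, $\Delta=f-y$ for the error and $L=\frac12\|\Delta\|^2$ for the loss. The \emph{standard initialization} draws $w_r\sim\cN(0,I)$ and $a_r\sim\mathrm{unif}\{-1,1\}$ independently.

The Jacobian of $f$ with respect to $\theta_r=(w_r,a_r)$ is
\[
J_r=\frac1{\sqrt m}\,D_rX\,[\,a_rI_p,\ w_r\,],\qquad J=[J_1,\dots,J_m].
\]
Here $D_r$ is diagonal, with $i$-th entry $1$ if $w_r^\top x_i>0$ and $0$ if $w_r^\top x_i<0$. When $w_r^\top x_i=0$ we admit any value in $[0,1]$.

A \emph{neuron-wise flow} has a block-diagonal preconditioner $A(t)=\diag(A_1(t),\dots,A_m(t))$ with $A_r(t)\succeq0$, and is of one of two types:
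\begin{align}
\textbf{Descent flow:}\qquad&\dot\theta=-A\mu,\qquad \mu=J^\top\Delta,\label{eq:D}\\
\textbf{Momentum flow:}\qquad&\dot\theta=-A\mu,\qquad \dot\mu=J^\top\Delta-b(t)\mu,\qquad \dot A\preceq2b(t)A.\label{eq:M}
\end{align}
The path $\theta$ is locally absolutely continuous, and the relations hold for almost every $t$. In \eqref{eq:M}, $\mu$ and $A$ are locally absolutely continuous for $t>0$, and the flow starts at rest: $\mu^\top A\mu\to0$ as $t\to0$. The measurable functions $A$ and $b$ may otherwise depend on the labels and the trajectory in any way. A layer is frozen by setting its part of $A$ to zero.

\begin{rem}
GD is \eqref{eq:D} with $A=I$ on the trained weights. HB and NAG are \eqref{eq:M} with the same $A$, and with $b$ constant or $b=\gamma/t$. The Newton flow of \cite[Section 5.2]{bu} is \eqref{eq:D} with $A_r=((\partial f/\partial w_r)^\top\partial f/\partial w_r)^{-1}$ on $w_r$. AdaGrad and RMSprop are \eqref{eq:D} with diagonal $A$.

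With $g=J^\top\Delta$, the Adam flow \cite{dasilva} reads, entrywise,
\[
\dot\theta=-u/\sqrt{v+\varepsilon},\qquad \dot u=h_1g-\gamma_1u,\qquad \dot v=h_2g^2-\gamma_2v .
\]
Started at rest, it is \eqref{eq:M} with $\mu=u/h_1$, $A=h_1\diag(v+\varepsilon)^{-1/2}$ and $b=\gamma_1+\dot h_1/h_1$, provided that $\gamma_2\le4\gamma_1+2\dot h_1/h_1$. For constant coefficients this is the usual condition $\gamma_2\le4\gamma_1$ \cite{barakat}, which the default parameters satisfy.
\end{rem}

Let $\Lambda(t)=\lambda_{\max}(JAJ^\top)$, the Gauss--Newton form of the preconditioned sharpness \cite{cohen}. For the linearized network, the usual explicit discretizations of \eqref{eq:D} and \eqref{eq:M} are stable only with time steps at most $2/\Lambda$ and $2/\sqrt\Lambda$. We therefore define the \emph{cost}, or number of stable steps, by
\[
N(t)=\int_0^t\Lambda(s)\,ds\quad\text{for \eqref{eq:D}},\qquad
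N(t)=\int_0^t\sqrt{\Lambda(s)}\,ds\quad\text{for \eqref{eq:M}}.
\]
The cost does not depend on the unit of time. To treat both types together, put $\bar N=N$ for \eqref{eq:D} and $\bar N=2N^2$ for \eqref{eq:M}.

Next we describe the kernels that these algorithms can produce. Let $\cS$ be the family of patterns $S=\{i:w^\top x_i>0\}$, over all $w$ orthogonal to no input. Let $D_S$ be the diagonal indicator matrix of $S$. Define
\begin{gather*}
\cT=\{D_SXu:S\in\cS,\ u\in\R^p\},\qquad
\cK=\Big\{K=\sum_k\phi_k\phi_k^\top:\ \phi_k\in\cT,\ K\preceq I\Big\},\\
\|v\|_*^2=\max_{K\in\cK}v^\top Kv ,
\end{gather*}
where the sums are finite. These sums form the cone over the convex hull of $\{\phi\phi^\top:\phi\in\cT,\|\phi\|=1\}$. That hull is compact and consists of matrices of trace one, so $\cK$ is compact and convex.

By \emph{lazy training with kernel $K$} we mean one of the linear error dynamics
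\begin{equation}\label{eq:lazy}
\dot\Delta=-K\Delta\qquad\text{or}\qquad\ddot\Delta+b(t)\dot\Delta+K\Delta=0,\quad\dot\Delta(0)=0 .
\end{equation}
We write the solution as $\chi_t(K)\Delta(0)$, where $\chi_t$ is a scalar function. The next lemma is the standard finite-time lazy limit. We prove it in Appendix~\ref{app:lazy} without differentiating the kernel, which jumps when an activation switches.

\begin{lemma}\label{lem:lazy}
Use the standard initialization and freeze the output layer. Let $A\succeq0$ be constant in time, not necessarily block-diagonal, and let $b$ be a nonnegative constant or $2/t$. Suppose that as $m\to\infty$, $\|A\|$ and $\|\Delta(0)\|$ are bounded in probability and $J(0)AJ(0)^\top-K\to0$ in probability. Then \eqref{eq:D} and \eqref{eq:M} have solutions. Along every solution,
\[
J(t)AJ(t)^\top-K\to0\qquad\text{and}\qquad\Delta(t)-\chi_t(K)\Delta(0)\to0
\]
in probability, uniformly on bounded time intervals.
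\end{lemma}

Every $K\in\cK$ is obtained in this way from a neuron-wise flow. Indeed, write $K=\sum_SD_SXB_SX^\top D_S$ with $B_S\succeq0$, and let $\omega_S>0$ be the probability that a neuron starts with pattern $S$. Give each such neuron the preconditioner $B_S/\omega_S$ on $w_r$, and apply the law of large numbers. Since $K\preceq I$, the limiting cost up to time $t$ is at most $t$.

\section{Adaptive Algorithms on Arbitrary Data}

We first compare all neuron-wise flows with lazy training. We assume that $\Delta(0)\sim\cN(0,\Sigma)$. This holds for centered Gaussian labels when the initial output is zero or is subtracted from the network. Nothing is assumed about $X$ or $\Sigma\succeq0$. For $\tau>0$, define
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\min_{K\in\cK}\ \frac12\tr\big(\Sigma(I+\tau K)^{-1}\big).
\end{equation}
Let $K_\tau$ be a minimizer. It depends only on $X$, $\Sigma$ and $\tau$.

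\begin{theorem}\label{thm:main}
Suppose $\Delta(0)\sim\cN(0,\Sigma)$, and put $q=6p\log n$.
\begin{enumerate}
\item[(a)] Run any neuron-wise flow, at any width and from any initialization, until a possibly random time $T$ with $N(T)\le N$, where $N>0$ is deterministic. Then for every $\tau>0$,
\[
\E L(T)\ \ge\ \Phi(\tau)-\frac{q\bar N}{2\tau}\,\E L(0).
\]
\item[(b)] Lazy training with kernel $K_\tau$ has expected loss at most $\Phi(\tau)$ at time $\tau/2$ under GD, and at time $\sqrt{3\tau}$ under NAG with $b=2/t$.
\end{enumerate}
Hence, for each $\epsilon>0$, lazy training with one label-independent kernel reaches expected loss at most $\E L(T)+\epsilon\,\E L(0)$ at a cost of at most
\[
\frac{q}{4\epsilon}\,N\quad\text{(GD, against all descent flows)},\qquad
\sqrt{\frac{3q}{\epsilon}}\;N\quad\text{(NAG, against all momentum flows)}.
\]
\end{theorem}

Thus one convex program determines the best achievable training curve on each data set, up to the factor $q$ and the error $\epsilon$. The flow in part (a) may train both layers, its kernel may become singular, and even its initial weights may depend on the labels.

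\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma removes the width, the weights and the preconditioner from the problem.

\begin{lemma}\label{lem:speed}
Every neuron-wise flow satisfies, for all $v\in\R^n$ and $t\ge0$,
\[
|\ip{v}{\Delta(t)-\Delta(0)}|\le\|v\|_*\sqrt{\bar N(t)\,L(0)} .
\]
\end{lemma}

\begin{proof}
An absolutely continuous function has derivative zero almost everywhere on its zero set. Apply this to $w_r^\top x_i$ and to $\sigma(w_r^\top x_i)$. It follows that, for almost every $t$,
\[
\phi_r:=\frac{d}{dt}\,\frac{a_r\sigma(Xw_r)}{\sqrt m}=\frac1{\sqrt m}D_rX(a_r\dot w_r+\dot a_rw_r)
\]
for \emph{every} admissible choice of $D_r$. The choice made by the algorithm gives $\phi_r=-J_rA_r\mu_r$. A small generic perturbation of $w_r$ gives an admissible choice $D_S$ with $S\in\cS$, so $\phi_r\in\cT$.

Put $E_r=\mu_r^\top A_r\mu_r$ and $E=\sum_rE_r$. By Cauchy--Schwarz, $\phi_r\phi_r^\top\preceq E_r\,J_rA_rJ_r^\top$. In particular $\phi_r=0$ when $E_r=0$, and
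\[
K':=\sum_{r:E_r>0}\frac{\phi_r\phi_r^\top}{E_r}\preceq JAJ^\top\preceq\Lambda I .
\]
So $K'\in\Lambda\cK$. Since $\dot\Delta=\sum_r\phi_r$, another use of Cauchy--Schwarz gives
\begin{equation}\label{eq:speed}
|\ip{v}{\dot\Delta}|\le\sqrt{E\;v^\top K'v}\le\|v\|_*\sqrt{\Lambda E}.
\end{equation}
For a descent flow, $\dot L=-E$. Hence $\int_0^t\sqrt{\Lambda E}\le\sqrt{N(t)L(0)}$. For a momentum flow, the Lyapunov function $L+E/2$ satisfies
\[
\frac d{dt}\Big(L+\frac E2\Big)=\frac12\mu^\top(\dot A-2bA)\mu\le0 .
\]
Hence $E\le2L(0)$ and $\int_0^t\sqrt{\Lambda E}\le N(t)\sqrt{2L(0)}$. Integrating \eqref{eq:speed} proves the lemma.
\end{proof}

Next we bound $\|v\|_*$ for a Gaussian vector. This is the only step that loses the factor $q$.

\begin{lemma}\label{lem:gauss}
If $v\sim\cN(0,\Gamma)$, then $\E\|v\|_*^2\le q\max_{K\in\cK}\tr(\Gamma K)$.
\end{lemma}

\begin{proof}
Write $v=\Gamma^{1/2}g$ with $g$ standard Gaussian. Let $P_S$ be the orthogonal projector onto the column space of $\Gamma^{1/2}D_SX$, and let $Q=\max_{S\in\cS}\|P_Sg\|^2$. For $\phi=D_SXu$ we have
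\[
\ip v\phi^2=\ip{P_Sg}{\Gamma^{1/2}\phi}^2\le Q\,\phi^\top\Gamma\phi .
\]
Summing gives $v^\top Kv\le Q\tr(\Gamma K)$ for all $K\in\cK$ simultaneously.

Any $n$ hyperplanes through the origin cut $\R^p$ into at most $2\sum_{j<p}\binom{n-1}j\le n^p$ regions \cite{cover}, so $|\cS|\le n^p$. Each $P_S$ has rank at most $p$, so $\E e^{\|P_Sg\|^2/4}\le2^{p/2}$. By Jensen's inequality, $\E Q\le4\log(n^p2^{p/2})\le q$.
\end{proof}

We take as test direction the residual of ridge regression with the best kernel. The program \eqref{eq:Phi} is a kernel learning problem \cite{lanckriet}, and we use its optimality condition as in the theory of optimal design \cite{kw}.

Put $R=(I+\tau K_\tau)^{-1}$, $v=R\Delta(0)$ and $\Gamma=R\Sigma R$. For $K\in\cK$, the derivative of the objective in \eqref{eq:Phi} at $K_\tau$ in the direction $K-K_\tau$ is $-\frac\tau2\tr(\Gamma(K-K_\tau))$. It must be nonnegative, so $K_\tau$ maximizes $\tr(\Gamma K)$ over $\cK$. Lemma~\ref{lem:gauss} then gives
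\begin{equation}\label{eq:cancel}
\E\Big[\|v\|^2+\frac\tau q\|v\|_*^2\Big]\le\tr\big(\Gamma(I+\tau K_\tau)\big)=\tr(\Sigma R)=2\Phi(\tau).
\end{equation}
On the other hand, Lemma~\ref{lem:speed} and Young's inequality give, for every outcome,
\begin{align*}
2\ip v{\Delta(0)}&\le2\ip v{\Delta(T)}+2\|v\|_*\sqrt{\bar NL(0)}\\
&\le\|v\|^2+2L(T)+\frac\tau q\|v\|_*^2+\frac q\tau\bar NL(0).
\end{align*}
The left side has expectation $4\Phi(\tau)$. Taking expectations and using \eqref{eq:cancel} proves (a).

For (b), it suffices to show that both methods satisfy, at the stated times,
\begin{equation}\label{eq:filter}
\chi_t(\lambda)^2\le\frac1{1+\tau\lambda}\qquad\text{for all }\lambda\ge0 .
\end{equation}
For GD the left side is $e^{-\tau\lambda}$. For NAG with $b=2/t$ it is $\sin^2z/z^2$, where $z=t\sqrt\lambda$ and $z^2=3\tau\lambda$. If $z^2\ge3/2$, this is at most $1/z^2\le1/(1+z^2/3)$. If $z^2<3/2$, the product formula for the sine gives $\sin^2z/z^2\le e^{-z^2/3}\le1/(1+z^2/3)$. This proves (b). The final assertion follows by taking $\tau=q\bar N/(2\epsilon)$. \qed

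\section{A Matching Example}

The factor $q$ comes from a union bound over activation patterns, so one might suspect that it is an artifact. In this section we show that its order is exact in both $p$ and $n$.

\begin{theorem}\label{thm:example}
For each $\epsilon\in(0,\frac12)$ there is $c>0$ with the following property. For every $p\ge3$ and infinitely many $n$, there are inputs $X\in\R^{n\times p}$, a covariance $\Sigma\ne0$ and a number $\tau>0$ such that, when $\Delta(0)\sim\cN(0,\Sigma)$:
\begin{enumerate}
\item[(a)] Lazy training with a suitable kernel in $\cK$, chosen after seeing $\Delta(0)$, has $\E L\le\epsilon\,\E L(0)$ at time $\tau/2$ under GD and at time $\sqrt{3\tau}$ under NAG with $b=2/t$.
\item[(b)] Lazy training with any fixed $K\in\cK$ has $\E L\ge(1-\epsilon)\E L(0)$ up to time $c\,\tau p\log n$ under GD, and up to time $\sqrt{c\,\tau p\log n}$ under momentum with any damping $b(t)\ge0$.
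\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:lazy}, part (a) is realized by wide networks at the stated costs. Part (b) is also a bound on cost, since a kernel can be rescaled to have largest eigenvalue one. For fixed $\epsilon$, the first value of $n$ in the construction is polynomial in $p$.

The labels will oscillate along many parallel lines, with an independent amplitude on each line. A single ridge function can encode about $p\log n$ of these amplitudes in the digits of its direction. This device comes from the classical proof that sinusoids have infinite VC dimension \cite{vapnik}. A fixed kernel cannot know which direction will be needed.

\subsection{Proof of Theorem~\ref{thm:example}}

For $\xi\sim\cN(0,1)$, choose $R>0$ and then an integer $B\ge2$, both depending only on $\epsilon$, so that
\begin{equation}\label{eq:RB}
\E\big[(|\xi|-R)_++2\pi R/B\big]^2\le\epsilon/4 .
\end{equation}
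Let $s=\lfloor(p-1)/2\rfloor\ge p/4$, and let $\ell$ be any integer with $M:=B^\ell\ge p$. The inputs are the points
\[
\pm x_{kijh},\qquad x_{kijh}=(e_k,\ B^{-j}e_i,\ h)\in\R^s\times\R^s\times\R,\qquad k,i\in[s],\ j\in[\ell],\ h\in[M],
\]
padded with a zero coordinate if $p$ is even. Shrinking the last two blocks by a common factor leaves $\cT$ unchanged, so the norms can be made as close to one as we like. We have $n=2s^2\ell M\le M^4$, and hence $\ell\ge\log n/(4\log B)$.

Let $\psi_{kij}\in\R^n$ equal $(-1)^h$ at $\pm x_{kijh}$, $h\in[M]$, and zero elsewhere. Set
\[
\Delta(0)=\sum_{k,i,j}\xi_{kij}\psi_{kij},\qquad\xi_{kij}\ \text{i.i.d.}\ \cN(0,1).
\]
Thus $\Sigma=\sum\psi_{kij}\psi_{kij}^\top$ and $\tr\Sigma=n$.

\paragraph{Fixed kernels.}
Let $\phi=D_SXu$, where $S$ is the pattern of $w$. At an input $x$,
\[
\phi(x)=\tfrac12u^\top x+\tfrac12\sign(w^\top x)\,u^\top x .
\]
The first term is odd, the second is even, and they have equal norms. So the projector $P$ onto the column space of $X$ satisfies $\|P\phi\|^2=\frac12\|\phi\|^2$. Consequently
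\begin{equation}\label{eq:trace}
\tr K=2\tr(PK)\le2p\qquad\text{for all }K\in\cK .
\end{equation}

Fix $(k,i,j)$, and write the affine function $g(h)=u^\top x_{kijh}$ as $g_0+g_1(h-\frac{M+1}2)$. Then
\[
\max_hg(h)^2=\Big(|g_0|+|g_1|\tfrac{M-1}2\Big)^2\le4\Big(g_0^2+g_1^2\tfrac{M^2-1}{12}\Big)=\frac4M\sum_hg(h)^2 .
\]
An alternating sum of $g$ over consecutive integers in $[M]$ is at most $2\max_h|g(h)|$ in absolute value. Indeed, for an odd number of terms it is, up to sign, the middle value. For an even number it is bounded by the difference of the end values. Since $\sign(w^\top x_{kijh})$ changes at most once as $h$ grows,
\[
\ip{\psi_{kij}}\phi^2=\Big(\sum_h(-1)^h\sign(w^\top x_{kijh})\,g(h)\Big)^2\le16\max_hg(h)^2\le\frac{64}M\sum_hg(h)^2 .
\]
Summing over $(k,i,j)$ gives $\phi^\top\Sigma\phi\le64\|\phi\|^2/M$. Together with \eqref{eq:trace}, this yields
\begin{equation}\label{eq:slow}
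\frac{\tr(\Sigma K)}n\le\frac{128p}{Mn}\le\frac{1024}{p\,\ell M^2}\qquad\text{for all }K\in\cK .
\end{equation}
Under GD, $\E\|\Delta(t)\|^2=\tr(\Sigma e^{-2tK})\ge n-2t\tr(\Sigma K)$. Under momentum, $\|\dot\Delta\|^2+\Delta^\top K\Delta$ is nonincreasing. Hence $\|\dot\Delta\|^2\le\Delta(0)^\top K\Delta(0)$, and
\[
\big(\E\|\Delta(t)\|^2\big)^{1/2}\ge\sqrt n-t\sqrt{\tr(\Sigma K)} .
\]
Part (b) now follows from \eqref{eq:slow}, with $\tau:=4\pi^2R^2M^2/\epsilon$.

\paragraph{An adapted kernel.}
Let $\alpha_{kij}\in[0,\pi]$ be such that $R\cos\alpha_{kij}$ is the point of $[-R,R]$ nearest to $\xi_{kij}$. Define
\[
d_{kij}=\Big\lfloor\frac{B\alpha_{kij}}{2\pi}\Big\rfloor\in\{0,\dots,B-1\},\qquad\beta_{ki}=2\sum_{j=1}^\ell d_{kij}B^{j-1}.
\]
Modulo $2\pi$, both $\pi\beta_{ki}B^{-j}$ and $\alpha_{kij}$ lie in $\frac{2\pi}B[d_{kij},d_{kij}+1)$. Put $z_{kijh}=h+\beta_{ki}B^{-j}\in[1,2M]$, and define $F\in\R^n$ by
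\[
F(\pm x_{kijh})=R\cos(\pi z_{kijh})=(-1)^hR\cos(\pi\beta_{ki}B^{-j}).
\]
By \eqref{eq:RB}, $\E\|\Delta(0)-F\|^2\le\epsilon n/4$.

For $z\in I=[\frac12,2M+\frac12]$, let $\phi_{k,z}$ be the element of $\cT$ given by
\[
w=(-z\mathbf 1,\ (\beta_{ki})_{i\in[s]},\ 1),\qquad u=(e_k,0,0).
\]
It is defined for all but finitely many $z$. It equals $\mathbb I(z<z_{kijh})$ at $x_{kijh}$ and $-\mathbb I(z>z_{kijh})$ at $-x_{kijh}$, and it vanishes at inputs whose first index is not $k$. So $\|\phi_{k,z}\|^2=n/(2s)$. Since $\cos\pi z$ vanishes at both ends of $I$, direct integration gives
\[
F=-\pi R\sum_{k=1}^s\int_I\sin(\pi z)\,\phi_{k,z}\,dz .
\]
Now choose
\[
K=\frac s{Mn}\sum_{k=1}^s\int_I\phi_{k,z}\phi_{k,z}^\top\,dz .
\]
The integrands take finitely many values, and $K$ consists of $s$ diagonal blocks of trace one. Hence $K\in\cK$. As $\int_I\sin^2(\pi z)\,dz=M$, Cauchy--Schwarz gives
\[
\ip vF^2\le\pi^2R^2M^2n\;v^\top Kv\qquad\text{for all }v\in\R^n.
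\]
At the times in part (a), \eqref{eq:filter} gives $|\chi_t(\lambda)|\le1$ and $\lambda\chi_t(\lambda)^2\le1/\tau$. Applying the last display to $v=\chi_t(K)v'$ for all unit $v'$, we obtain
\[
\|\chi_t(K)F\|^2\le\pi^2R^2M^2n/\tau=\epsilon n/4 .
\]
The triangle inequality gives $\E\|\chi_t(K)\Delta(0)\|^2\le\epsilon n$, which proves (a). \qed

\section{GD, Heavy Ball and Newton's Method on Generic Data}

We now compute the optimal cost for inputs that have a density. There is no logarithmic factor in this case, and the identity is an optimal preconditioner. Throughout this section the inputs have unit norm, and
\[
d=p-1,\qquad\kappa=n^{p/(p-1)} .
\]

\begin{theorem}\label{thm:generic}
Fix $p\ge2$, $\epsilon\in(0,\frac12)$ and a probability distribution $\nu$ with a density on the unit sphere. Draw the inputs i.i.d.\ from $\nu$, and draw $y\sim\cN(0,I_n)$ independently of the inputs and the initial weights. There are $c,C>0$ such that, for all large $n$, each of the following holds with probability at least $1-\epsilon$.
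\begin{enumerate}
\item[(a)] For any given width and initialization, every neuron-wise flow has $L(t)\ge(1-\epsilon)n/2$ as long as $\bar N(t)L(0)\le c\,\kappa n$.
\item[(b)] With the standard initialization, a frozen output layer and sufficiently large width, plain GD reaches $L\le\epsilon n/2$ at cost at most $C\kappa$. Plain HB with a suitable constant $b$ does so at cost at most $C\sqrt\kappa$.
\end{enumerate}
\end{theorem}

The zero predictor has loss about $n/2$. So when $L(0)=O(n)$, part (a) says that almost nothing is learned before cost of order $\kappa$, or $\sqrt\kappa$ with momentum. The exponent is the familiar decay rate of the NTK eigenvalues \cite{bietti}. The content of the theorem is that no neuron-wise algorithm escapes it.

For the algorithms of \cite{bu}, the bound can be stated in their own time variable, with no reference to our cost. Recall that $\lambda_0$ is the smallest eigenvalue of
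\[
H^\infty_{ij}=x_i^\top x_j\Big(\frac12-\frac{\arccos x_i^\top x_j}{2\pi}\Big).
\]

\begin{corollary}\label{cor:rates}
Fix $p\ge2$, $\epsilon\in(0,\frac12)$ and $\delta_0>0$. There is $c>0$ such that the following holds for all large $n$ and all inputs with $\min_{i\ne j}\|x_i\pm x_j\|\ge\delta_0n^{-1/d}$. Let $y\sim\cN(0,I_n)$, and train the hidden layer from the standard initialization, at any width $m$. With probability at least $1-\epsilon$, we have $L(t)\ge(1-\epsilon)n/2$ for
\[
t\le\frac c{\lambda_0}\ \ \text{(GD)},\qquad
t\le\frac c{\sqrt{\lambda_0}}\ \ \text{(momentum, any $b(t)\ge0$)},\qquad
t\le\frac{c\,n}{m\lambda_0}\ \ \text{(Newton)}.
\]
\end{corollary}

The Newton rate in \cite{bu} exceeds the GD rate by the factor $m/n$. On the data of Theorem~\ref{thm:generic}, this factor only reflects the unit of time: the Newton flow needs at least as many stable steps as GD, up to a constant.

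\subsection{Proof of Theorem~\ref{thm:generic}}

We prove (a) here and leave (b), a standard spectral estimate, to Appendix~\ref{app:upper}. Call the input $x_i$ \emph{$\rho$-deep} if
\[
X^\top D_SX\succeq\rho nI\qquad\text{for every $S\in\cS$ that contains $i$}.
\]
This is a matrix form of half-space depth, whose role for stable networks was identified in \cite{liang}. Most inputs are deep, by the following lemma, which is proved in Appendix~\ref{app:depth}.

\begin{lemma}\label{lem:depth}
Suppose that along a sequence of data sets with $n\to\infty$, the empirical measures converge weakly to a distribution with a density. For each $\eta>0$ there is $\rho>0$ such that eventually at least $(1-\eta)n$ inputs are $\rho$-deep.
\end{lemma}

A neuron that is active on a deep input is active on many inputs, so stability limits its step. This bounds $\|v\|_*$ by the half-space discrepancy
\[
\disc(v)=\max_{S\in\cS}\Big\|\sum_{i\in S}v_ix_i\Big\| .
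\]

\begin{lemma}\label{lem:norm}
If $v$ is supported on $\rho$-deep inputs, then $\|v\|_*\le\disc(v)/(\rho\sqrt n)$.
\end{lemma}

\begin{proof}
Let $K=\sum_k\phi_k\phi_k^\top\in\cK$, with $\phi_k=D_{S_k}Xu_k$. Let $\sum'$ run over the $k$ for which $S_k$ meets the support of $v$. Since $K\preceq I$,
\[
n=\tr(X^\top X)\ge\tr(X^\top KX)=\sum_k\|X^\top D_{S_k}Xu_k\|^2\ge\rho^2n^2{\sum}'\|u_k\|^2 .
\]
Therefore $v^\top Kv\le\disc(v)^2\sum'\|u_k\|^2\le\disc(v)^2/(\rho^2n)$.
\end{proof}

It remains to find a direction of low discrepancy close to the labels. We use the chaining from Matou\v sek's bound for half-spaces \cite{matousek}, together with Rothvoss's idea of projecting a Gaussian vector onto the resulting convex set \cite{rothvoss}. The argument rests on four classical results.

\begin{fact}\label{fact}\leavevmode
\begin{enumerate}
\item[(i)] \cite{wenocur} If $f_0$ is a function and $V$ is a space of functions of dimension at most $d$, the sets $\{f_0+f>0\}$, $f\in V$, have VC dimension at most $d$.
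\item[(ii)] \cite{haussler} Let $0<\delta\le1$. A family of subsets of $[k]$ with VC dimension at most $d$ and pairwise symmetric differences larger than $\delta k$ has at most $e(d+1)(2e/\delta)^d$ members.
\item[(iii)] \cite{sidak} The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
\item[(iv)] \cite{blm} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t\ge0$ or more with probability at most $e^{-t^2/2}$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:disc}
Take $k$ unit inputs, a vector $z\in\R^k$, $\eta\in(0,\frac12)$ and $g\sim\cN(0,I_k)$. With probability at least $1-2e^{-\eta^2k/98}$, there is a unit vector $v\perp z$ with
\[
\ip vg\ge(1-\eta)\sqrt k,\qquad\disc(v)\le C\sqrt p\,(\eta^2k)^{-1/(2d)},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $h=\eta^2k/49$. We may assume $h\ge1$, since otherwise the probability bound is negative.

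Every pattern comes from some $w$ whose first coordinate is $\pm1$. By Fact~\ref{fact}(i), $\cS$ is therefore a union of two families of VC dimension at most $d$. For $j\ge1$, let $\cS_j\subset\cS$ be a maximal family with pairwise symmetric differences larger than $2^{-j}k$. For $j\le0$, put $\cS_j=\{\emptyset\}$. By Fact~\ref{fact}(ii),
\[
|\cS_j|\le M_j:=2ep\,(2e\,2^j)^d\qquad\text{for }j\ge1 .
\]
Each $S\in\cS_j$ with $j\ge1$ has a parent $S'\in\cS_{j-1}$ with $|S\triangle S'|\le2^{1-j}k$. For large $j$ we have $\cS_j=\cS$ and $S'=S$.

Let $j_0\in\mathbb Z$ be the largest integer with $pM_{j_0}\le h$. Then
\[
2^{-j_0}<4e\,(2ep^2/h)^{1/d}\le Ch^{-1/d}.
\]
Let $U$ be the subspace of all $v\perp z$ such that $X^\top D_Sv=0$ for every $S\in\cS_{j_0}$. Its codimension is at most $h+1\le2h$.

For $j>j_0$, define $t_j>0$ by $e^{-t_j^2/2}=2^{-p(j-j_0)}$. Let $Z$ be the closed convex set of all $v\in U$ such that
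\[
|\ip v{(D_S-D_{S'})X_l}|\le t_j\,\|(D_S-D_{S'})X_l\|
\]
for all $j>\max\{j_0,0\}$, all $S\in\cS_j$ and all columns $X_l$ of $X$. Summing squares over $l$ gives $\|X^\top(D_S-D_{S'})v\|\le t_j\sqrt{2^{1-j}k}$. Following the chain of parents, we obtain
\begin{equation}\label{eq:chain}
\disc(v)\le\sum_{j>j_0}t_j\sqrt{2^{1-j}k}\le C\sqrt{pk}\;h^{-1/(2d)}\qquad\text{for }v\in Z .
\end{equation}

Level $j$ contributes at most $pM_j\le h2^{d(j-j_0)}$ slabs. Under the standard Gaussian measure on $U$, each has measure at least $1-2^{-p(j-j_0)}\ge\exp(-2\cdot2^{-p(j-j_0)})$. By Fact~\ref{fact}(iii), $Z$ has measure at least $e^{-2h}$ in $U$.

Let $P_U$ be the projector onto $U$. The function $\dist(P_Ug,Z)$ vanishes with probability at least $e^{-2h}$. Fact~\ref{fact}(iv), applied to its negative, shows that its mean is at most $2\sqrt h$. Hence
\[
\E\dist(g,Z)\le2\sqrt h+\sqrt{2h}\le4\sqrt h .
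\]
Also $\E\|g\|\ge\sqrt k-1$. By Fact~\ref{fact}(iv) again, with probability at least $1-2e^{-h/2}$ we have $\dist(g,Z)\le5\sqrt h$ and $\|g\|\ge\sqrt k-2\sqrt h$.

On this event, the point $v'\in Z$ nearest to $g$ has $\|v'\|\ge\sqrt k-7\sqrt h=(1-\eta)\sqrt k$. Since $Z$ is convex and contains $0$, we have $\ip{v'}g\ge\|v'\|^2$. By \eqref{eq:chain}, the vector $v=v'/\|v'\|$ has the required properties.
\end{proof}

Now condition on the inputs and the initial weights, and suppose that $k$ inputs are $\rho$-deep. Apply Lemma~\ref{lem:disc} to these inputs, with $g$ and $z$ the restrictions of $y$ and of the initial predictions. Extend $v$ by zero, so that $-\ip v{\Delta(0)}\ge(1-\eta)\sqrt k$. By Lemmas~\ref{lem:speed} and~\ref{lem:norm}, with probability at least $1-2e^{-\eta^2k/98}$, every neuron-wise flow satisfies
\begin{equation}\label{eq:explicit}
\|\Delta(t)\|\ \ge\ (1-\eta)\sqrt k-\frac{C\sqrt p}{\rho}\,(\eta^2k)^{-1/(2d)}\sqrt{\frac{\bar N(t)L(0)}n}\qquad\text{for all }t .
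\end{equation}

Take $\eta=\epsilon/8$. The empirical measures converge to $\nu$ almost surely. By Lemma~\ref{lem:depth}, there is $\rho>0$ such that, for large $n$, we have $k\ge(1-\eta)n$ with probability at least $1-\epsilon/2$. If $\bar N(t)L(0)\le c\kappa n$, the last term of \eqref{eq:explicit} is then at most $C'\sqrt{cn}$, where $C'$ depends only on $p$, $\rho$ and $\epsilon$. For small $c$ this gives $\|\Delta(t)\|\ge(1-\epsilon/2)\sqrt n$, which proves (a). \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

By volume comparison, any weak limit of the empirical measures of such separated sets has a bounded density. Hence there is $\rho>0$, depending only on $p$, $\delta_0$ and $\epsilon$, such that at least $(1-\epsilon/8)n$ inputs are $\rho$-deep when $n$ is large. Otherwise a weakly convergent sequence of counterexamples would contradict Lemma~\ref{lem:depth}.

Since $\E L(0)=3n/4$, we have $L(0)\le2n/\epsilon$ with probability at least $1-\epsilon/2$. So \eqref{eq:explicit} gives the conclusion as long as $\bar N(t)\le c'\kappa$, for some $c'>0$. Lemma~\ref{lem:eig} gives $n/\lambda_0\le C\kappa$.

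For GD and momentum, $\Lambda\le\tr(JAJ^\top)\le n$. Thus $\bar N\le nt$ and $\bar N\le2nt^2$, respectively. For the Newton flow, $JAJ^\top$ is a sum of $m$ orthogonal projectors, so $\bar N\le mt$. In all three cases the stated range of $t$ gives $\bar N\le c'\kappa$ when $c$ is small. \qed

\begin{rem}
The lower bounds also hold for bounded labels, as assumed in \cite{bu}. Let $y=\sign(g)$ with $g\sim\cN(0,I_n)$, and construct $v$ from $g$ so that $\ip vg\ge0.99\sqrt n$. With probability tending to one, $\|g-y\|\le0.64\sqrt n$, and then $\ip vy\ge0.35\sqrt n$. So Theorem~\ref{thm:generic}(a) and Corollary~\ref{cor:rates} hold for uniform $\pm1$ labels, with the conclusion $L(t)\ge n/20$.
\end{rem}

\section{Notable Extensions}

We examine two features of the model: the size of the blocks and the use of continuous time.

\subsection{Pairs of Neurons}

The lower bound of Theorem~\ref{thm:generic} fails completely for blocks of size two.

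\begin{proposition}
Let the inputs be unit vectors, no two of them parallel, and use the standard initialization. There is a constant, label-independent preconditioner whose blocks involve at most two neurons, such that the descent flow satisfies $L(t)-e^{-2t}L(0)\to0$ and $N(t)\to t$ in probability as $m\to\infty$, for all fixed $y$ and $t$.
\end{proposition}

\begin{proof}
For each $i$, some $w$ is orthogonal to $x_i$ and to no other input. Perturbing it gives two patterns $S_i\not\ni i$ and $S_i\cup\{i\}$ in $\cS$.

Let $k=\lfloor m\min_S\omega_S/(4n)\rfloor$. With probability tending to one, every pattern is held by at least $2nk$ neurons. We can then choose $nk$ disjoint pairs $(r,r')$, with $k$ pairs for each $i$, in which $r$ has pattern $S_i\cup\{i\}$ and $r'$ has pattern $S_i$.

For such a pair, let $\zeta$ have components $a_rx_i$ on $w_r$ and $-a_{r'}x_i$ on $w_{r'}$, and vanish elsewhere. Then $J(0)\zeta=e_i/\sqrt m$. The matrix $A=\frac mk\sum\zeta\zeta^\top$, summed over all pairs, has bounded norm $2m/k$ and satisfies $J(0)AJ(0)^\top=I$. Lemma~\ref{lem:lazy} completes the proof.
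\end{proof}

Some hypothesis on the inputs is also needed in Theorem~\ref{thm:generic}. Suppose $x_i=(z_i,1)/\sqrt2$ for distinct unit vectors $z_i$, the geometry used in \cite{liang} to build flat interpolating networks. Then every singleton is a pattern, so $I\in\cK$ and constant cost suffices. Theorem~\ref{thm:main} covers this case as well.

\subsection{Discrete Time}

When all inputs are deep, the lower bound applies directly to iteration counts. Freeze the output layer and consider
\[
w_r(j+1)=w_r(j)-A_r(j)\mu_r(j),\qquad E(j)=\sum_r\mu_r(j)^\top A_r(j)\mu_r(j),
\]
with arbitrary $A_r(j)\succeq0$ and arbitrary vectors $\mu_r(j)$. The step size is absorbed into $A_r(j)$. We break ties so that each $D_r(j)$ is some $D_S$ with $S\in\cS$.

\begin{proposition}
Let the inputs be unit vectors with $X^\top D_SX\succeq\rho nI$ for all $S\in\cS$, and let $y\sim\cN(0,I_n)$ be independent of the initial weights. With probability at least $1-2e^{-\eta^2n/98}$, every iteration with $\Lambda(j)\le4$ for all $j$ satisfies \eqref{eq:explicit} after $T$ steps, with $k=n$ and, for any $\alpha>0$,
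\[
\bar N=\begin{cases}4T/\alpha&\text{if }\alpha E(j)\le L(j)-L(j+1)\text{ for all }j,\\[2pt]
4T^2/\alpha&\text{if }\alpha E(j)\le L(0)\text{ for all }j.\end{cases}
\]
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:norm},
\[
4n\ge\tr(X^\top JAJ^\top X)\ge\rho^2n^2\sum_r\frac{a_r^2\tr A_r}m .
\]
The map $w\mapsto\ip v{\sigma(Xw)}$ is $\disc(v)$-Lipschitz, and $\|A_r\mu_r\|^2\le\tr A_r\cdot\mu_r^\top A_r\mu_r$. By Cauchy--Schwarz,
\[
|\ip v{\Delta(j+1)-\Delta(j)}|\le\frac{2\disc(v)}{\rho\sqrt n}\sqrt{E(j)} .
\]
In both cases $2\sum_{j<T}\sqrt{E(j)}\le\sqrt{\bar NL(0)}$. Now choose $v$ by Lemma~\ref{lem:disc}, as before.
\end{proof}

Thus, when $L(0)=O(n)$, stable methods with sufficient decrease need $\Omega(\kappa)$ iterations, and stable methods with bounded kinetic energy need $\Omega(\sqrt\kappa)$. By \eqref{eq:Mconv}, the hypothesis on the inputs holds almost surely for large $n$ whenever $\nu$ has a density and gives every hemisphere positive mass.

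\section{Discussion}

We have measured what neuron-wise adaptivity can add to the lazy dynamics studied in \cite{bu}. For Gaussian labels, the largest possible gain over the best fixed preconditioner is of order $p\log n$, and of order $\sqrt{p\log n}$ with momentum. On generic low-dimensional data with white noise labels, momentum gives its usual square-root improvement. Feature learning, Adam and the neuron-wise Newton method give at most a further constant factor. A larger gain needs an algorithm outside this class, and coupling neurons in pairs is already enough.

The scope of these statements is limited in several ways. The comparison allows an additive error $\epsilon\,\E L(0)$, so it does not determine rates as the loss tends to zero. It concerns Gaussian labels and does not exclude large gains from feature learning on structured targets. The lower bounds hold at every width, but for the matching upper bounds we have not estimated the width. Finally, the class excludes higher order momentum and preconditioners that mix neurons, such as full Gauss--Newton.

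Two questions remain open. The first is whether Theorem~\ref{thm:main} has a discrete-time version on arbitrary data, where a single step may cross many activation boundaries. The second is whether a comparable bound holds for deep networks, where the directions available to a neuron depend on the other layers.

\begin{thebibliography}{99}
\bibitem{barakat} A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{dasilva} A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. \emph{JMLR}, 21, 2020.
\bibitem{bietti} A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
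\bibitem{bu} Z. Bu, S. Xu and K. Chen. A dynamical view on optimization algorithms of overparameterized neural networks. arXiv:2010.13165, 2020.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{cohen} J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
\bibitem{cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, 14, 1965.
\bibitem{das} R. Das, N. Agarwal, S. Sanghavi and I. Dhillon. Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114, 2024.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{filippov} A. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
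\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{jiang} S. Jiang, A. Voronin, E. Cyr and B. Southworth. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162, 2026.
\bibitem{karakida} R. Karakida and K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. \emph{NeurIPS}, 2020.
\bibitem{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem{lanckriet} G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.
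\bibitem{liang} T. Liang, A. Cloninger, R. Parhi and Y.-X. Wang. Generalization below the edge of stability: the role of data geometry. arXiv:2510.18120, 2025.
\bibitem{liao} F. Liao and A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. arXiv:2306.08109, 2023.
\bibitem{liu} X. Liu, W. Tao, W. Li, D. Zhan, J. Wang and Z. Pan. Provable acceleration of Nesterov's accelerated gradient method over heavy ball method in training over-parameterized neural networks. arXiv:2208.03941, 2022.
\bibitem{matousek} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem{mulayoff} R. Mulayoff, T. Michaeli and D. Soudry. The implicit bias of minima stability: a view from function space. \emph{NeurIPS}, 2021.
\bibitem{nsw} F. Narcowich, N. Sivakumar and J. Ward. Stability results for scattered-data interpolation on Euclidean spheres. \emph{Adv. Comput. Math.}, 8, 1998.
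\bibitem{rothvoss} T. Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.}, 46, 2017.
\bibitem{sidak} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{vapnik} V. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
\bibitem{wang} J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. arXiv:2010.01618, 2020.
\bibitem{wenocur} R. Wenocur and R. Dudley. Some special Vapnik--Chervonenkis classes. \emph{Discrete Math.}, 33, 1981.
\bibitem{we} S. Wojtowytsch and W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. arXiv:2005.10815, 2020.
\bibitem{zhang} S. Zhang, H. Zhao, Y. Zhong and H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301, 2023.
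\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:lazy}}\label{app:lazy}

Here $J$ denotes only the columns of the hidden weights. Almost surely no $w_r(0)$ is orthogonal to an input, so the equations are linear for a short time. After that they form an upper semicontinuous differential inclusion with compact convex values, which has local solutions \cite{filippov}.

The energy identities in the proof of Lemma~\ref{lem:speed} do not use the block structure of $A$. Together with $\|\dot\theta\|^2\le\|A\|E$, they give $L(t)\le L(0)$ and
\[
\|\theta(t)-\theta(0)\|^2\le R^2:=\|A\|\,L(0)\max\{T,2T^2\}\qquad\text{for }t\le T .
\]
In particular, solutions are global.

At any time $t\le T$, at most $R^2\sqrt m$ neurons are at distance $m^{-1/4}$ or more from their starting points. The number of neurons that start within $m^{-1/4}$ of some hyperplane $x_i^\perp$ is $O_P(m^{3/4})$. All other neurons have their initial pattern. Hence
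\[
\sup_{t\le T}\|J(t)-J(0)\|_F^2=O_P(m^{-1/4}).
\]
So $G(t)=J(t)A^{1/2}$ satisfies $\sup_{t\le T}\|G(t)-G(0)\|\to0$ in probability, which proves the first limit.

With $\zeta=A^{1/2}\mu$, the two flows read
\[
\dot\Delta=-GG^\top\Delta\qquad\text{and}\qquad\dot\Delta=-G\zeta,\quad\dot\zeta=G^\top\Delta-b\zeta .
\]
Their states, $\Delta$ and $(\Delta,\zeta)$ respectively, have norm at most $\sqrt{2L(0)}$. Replacing $G(t)$ by $G(0)$ therefore changes the right sides by $o_P(1)$, uniformly on $[0,T]$. The resulting linear systems are nonexpansive because $b\ge0$. Thus
\[
\sup_{t\le T}\big\|\Delta(t)-\chi_t\big(G(0)G(0)^\top\big)\Delta(0)\big\|=o_P(1).
\]
Finally, $(t,K)\mapsto\chi_t(K)$ is uniformly continuous on bounded sets, which proves the second limit. \qed

\section{Proof of Lemma~\ref{lem:depth}}\label{app:depth}

Let $\nu_n$ be the empirical measures and $\nu$ their limit. For a unit vector $w$, put
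\[
M_n(w)=\int_{w^\top x>0}xx^\top\,d\nu_n,\qquad M(w)=\int_{w^\top x>0}xx^\top\,d\nu .
\]
Since $\nu$ gives no mass to hyperplanes,
\begin{equation}\label{eq:Mconv}
M_{n_j}(w_j)\to M(w)\qquad\text{whenever }n_j\to\infty\text{ and }w_j\to w .
\end{equation}
For the same reason, $M(w)\succ0$ whenever the hemisphere $\{w^\top x>0\}$ has positive mass.

Let $x$ be a Lebesgue density point of the set where the density of $\nu$ is positive. Almost every point under $\nu$ is of this kind. Every closed hemisphere containing $x$ has positive mass, so $M(w)\succ0$ for all $w$ with $w^\top x\ge0$.

We claim that there are an open neighborhood $U_x$ and $\rho_x>0$ such that, for all large $n$, $M_n(w)\succeq\rho_xI$ whenever the hemisphere of $w$ meets $U_x$. Otherwise there would be $n_j\to\infty$, $x_j'\to x$ and $w_j\to w$ with $w_j^\top x_j'>0$ and $\lambda_{\min}(M_{n_j}(w_j))\to0$. Then $w^\top x\ge0$, while $M(w)$ is singular by \eqref{eq:Mconv}, a contradiction.

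Finitely many of the sets $U_x$ have a union $U$ with $\nu(U)>1-\eta$. As $U$ is open, $\nu_n(U)>1-\eta$ for large $n$. All inputs in $U$ are then $\rho$-deep, where $\rho$ is the least of the finitely many $\rho_x$. \qed

\section{Upper Bounds on Generic Data}\label{app:upper}

The next estimate is of a type well known in scattered data interpolation \cite{nsw}. We include the diagonal dominance proof for completeness.

\begin{lemma}\label{lem:eig}
If unit inputs satisfy $\min_{i\ne j}\|x_i\pm x_j\|\ge\delta$ with $0<\delta\le1$, then $\lambda_{\min}(H^\infty)\ge c_p\delta$, where $c_p>0$ depends only on $p$.
\end{lemma}

\begin{proof}
With $z=x_i^\top x_j$, the arcsine series gives
\[
H^\infty_{ij}=\frac z4+\frac{z\arcsin z}{2\pi}=\frac z4+\sum_{k\ge1}\alpha_kz^{2k},\qquad\alpha_k\ge ck^{-3/2}.
\]
Each term defines a positive semidefinite matrix. Put $\delta_{ij}=\min\|x_i\pm x_j\|$, so that $z^{2k}\le e^{-k\delta_{ij}^2}$. By volume comparison, at most $(2l+3)^p$ indices $j$ have $\delta_{ij}<(l+1)\delta$.

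The matrix $((x_i^\top x_j)^{2k})_{ij}$ therefore has unit diagonal and off-diagonal row sums at most $\sum_{l\ge1}(2l+3)^pe^{-k\delta^2l^2}$. This is at most $\frac12$ once $k\ge C_p/\delta^2$. Hence
\[
\lambda_{\min}(H^\infty)\ge\frac12\sum_{k\ge C_p/\delta^2}\alpha_k\ge c_p\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(b)]
Let $\eta=\epsilon^2/20$. Choose $M$ so that the set where the density of $\nu$ exceeds $M$ has mass at most $\eta/2$, and discard the inputs in this set. Among the rest, discard every input within $\delta=c_1n^{-1/d}$ of another one or of its negative. Each input is discarded with probability at most $\eta/2+C_pnM\delta^d$, which is at most $\eta$ for small $c_1$.

By Lemma~\ref{lem:eig} and eigenvalue interlacing, the expected number of eigenvalues of $H^\infty$ below $\lambda:=c_p\delta$ is at most $\eta n$. Let $P$ be the projector onto the corresponding eigenvectors.

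We have $ww^\top\preceq\|w\|^2I$, and the norm of a Gaussian $w$ is independent of its pattern. Hence $\E[\Delta(0)\Delta(0)^\top\mid X]\preceq I+pH^\infty$. For large $n$ this gives
\[
\E\|P\Delta(0)\|^2\le(1+p\lambda)\eta n\le2\eta n .
\]
Also $\E\|\Delta(0)\|^2=3n/2$.

For both GD and HB we have $|\chi_t|\le1$. For an eigenvalue $\lambda'\ge\lambda$, GD has $\chi_t(\lambda')^2\le e^{-2\lambda t}$. For HB we take $b=\sqrt{2\lambda}$, as in \cite{bu}. With $\omega^2=\lambda'-b^2/4\ge b^2/4$,
\[
\chi_t(\lambda')^2=e^{-bt}\Big(\cos\omega t+\frac b{2\omega}\sin\omega t\Big)^2\le2e^{-bt}.
\]
So $\E\|\chi_t(H^\infty)\Delta(0)\|^2\le3\eta n$ at $t=C/\lambda$ for GD and at $t=C/\sqrt\lambda$ for HB. By Markov's inequality, $\|\chi_t(H^\infty)\Delta(0)\|^2\le\epsilon n/2$ with probability at least $1-\epsilon/2$.

Lemma~\ref{lem:lazy} with $A=I$ and $K=H^\infty$ now gives $L(t)\le\epsilon n/2$ with probability at least $1-\epsilon$, for large $m$. Since $\Lambda\le n$, the costs are at most $Cn/\lambda=O(\kappa)$ for GD and $C\sqrt{n/\lambda}=O(\sqrt\kappa)$ for HB.
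\end{proof}

\end{document}
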